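\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\dr}{{\tt r}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\title{The Threshold of Regular Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study random $k$-CNF formulas in which each variable occurs equally often with both signs and the literal degrees take at most two consecutive values. Rathi, Aurell, Rasmussen and Skoglund gave lower bounds on the threshold of this model, assuming a sharp transition and a condition on the second moment. For every $k\ge3$ we prove that satisfiability and Not-All-Equal (NAE) satisfiability each have a sharp threshold at a limiting clause density. For all sufficiently large $k$ we determine the satisfiability threshold exactly: it is the density at which the complexity of survey propagation vanishes. Earlier work located it only among strictly regular formulas, whose densities are $2/k$ apart, and proved satisfiability up to that point only with positive probability.
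\end{abstract}

\section{Regular Formulas and Motivation}

A $k$-SAT formula is a conjunction of $m$ clauses on $n$ variables, each clause being a disjunction of $k$ literals. An assignment satisfies a clause if it makes some literal true. It NAE-satisfies the clause if it also makes some literal false. The clause density is $\alpha=m/n$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

We use the regular model of Boufkhad et al.~\cite{BDIS}, in the form given in \cite{RARS}. A variable of \emph{degree} $d$ has $d$ positive and $d$ negative \emph{clones}. Given the degrees, we list all clones in uniformly random order and cut the list into clauses of length $k$. Fewer than $k$ clones are left over. At density $\alpha$ we put $\dr=\lfloor k\alpha/2\rfloor$, give degree $\dr+1$ to $\lfloor k\alpha n/2\rfloor-\dr n$ variables, and give degree $\dr$ to the others. The limiting law of the degrees is denoted by $\Lambda_\alpha$. The model is \emph{strictly regular} if $k\alpha/2$ is an integer, and \emph{$2$-regular} otherwise. With probability bounded away from zero no clause repeats a variable, so statements that hold w.h.p.\ also hold for simple formulas.

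Rathi, Aurell, Rasmussen and Skoglund \cite{RARS} showed that a regular formula is satisfiable with positive probability if overlap $n/2$ dominates the second moment. They checked this condition for several $k$, and assumed a sharp transition in order to obtain bounds on a threshold. Further results are known for strictly regular formulas and large $k$. Put
\[
\alpha_0=2^k\ln2-\tfrac k2\ln 2 .
\]
Coja-Oghlan and Panagiotou \cite{CP} found the critical degree, with satisfiability below it holding with positive probability. Coja-Oghlan and Wormald \cite[Corollary 1.2]{CW} proved satisfiability w.h.p.\ for strictly regular formulas with $\alpha\le\alpha_0-4$. Ding, Sly and Sun \cite{DSSnae} found the critical degree for regular NAE-SAT with independent signs and large $k$. For the uniform model, the threshold was determined for large $k$ in \cite{DSS}. Its existence for all $k$ was proved by Carenini \cite{Car}, and its value for all $k$ was found by Achlioptas and Vorobyev \cite{AV}. These results do not cover the regular model. There one cannot raise the density by adding independent clauses, and even monotonicity in $\alpha$ needs a proof.

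We prove two theorems. Theorem~\ref{thm:exist} states that for every $k\ge3$ there are limiting thresholds $\alpha^*$ and $\alpha^*_{\rm NAE}$. This removes the sharpness assumption of \cite{RARS}. Theorem~\ref{thm:value} states that for all sufficiently large $k$ the threshold $\alpha^*$ is the smallest zero in $[\alpha_0-5,\alpha_0]$ of an explicit function, the complexity of survey propagation \cite{MPZ}. In particular,
\begin{equation}\label{eq:asym}
\alpha^*=2^k\ln2-\frac{(k+1)\ln2}{2}-\frac12+\tilde O_k(2^{-k}).
\end{equation}
Here a subscript $k$ refers to $k\to\infty$ with absolute constants, and a tilde hides powers of $k$. Asymptotic notation without a subscript refers to $n\to\infty$, with constants that may depend on all fixed parameters.

The first theorem rests on a spectral comparison of degree laws. For the second we count well-separated clusters of assignments by the cavity method, without a second moment calculation. Several ingredients come from earlier work. The interpolations follow \cite{FL,PT,BGT} and their versions for prescribed degrees \cite{Sal,SSZ}. The deletion argument in Lemma~\ref{lem:repair} adapts one of OpenAI \cite{OAI}, which is related to Carenini's work and is presented in \cite{Pan26}. The overlap gap and the cores are of the kind used in \cite{MMZ,AK,ART}. The cavity scheme is that of Aizenman, Sims and Starr \cite{ASS}, with spin distributions as in \cite{Pan13} and unmatched clones as in \cite{CPer}. Symmetrized relative entropy was used for contraction on trees in \cite{FK}.

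We begin with the existence of the thresholds.

\section{Existence of Threshold via Comparison of Degrees}

In this section $k\ge3$, and ``satisfy'' may be read throughout in either of its two senses. Let $U$ be the least number of clauses violated by an assignment. A \emph{degree law} $\Lambda$ is a probability law on a finite set of positive integers. We write $\bar d$ for its mean and $\hat\Lambda(d)=d\Lambda(d)/\bar d$ for its size-biased version.

We use the following \emph{replacement scheme} three times. A formula is built in independent steps from a stock of $\Theta(n)$ clones or clause positions. Each step chooses an operation at random, and takes the boundedly many items it needs uniformly from the unused stock. We stop when the expected unused stock is $\Theta(n^{2/3})$. The actual unused stock then has this order, except with probability $e^{-\Omega(n^{1/3})}$. Given the operations, their order does not affect the law of the result, so any step can be regarded as the last. Suppose that two kinds of steps have the same mean consumption, and that as a last step the first kind raises the expected objective at least as much as the second, up to $O(n^{-2/3})$. Exchanging the steps one at a time gives the same inequality between the two final expectations, up to $O(n^{1/3})$.

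\begin{lemma}\label{lem:limit}
Suppose that the degrees are bounded and that their empirical law tends to $\Lambda$. Then $\E U/m$ tends to a limit $e(\Lambda)$, which is continuous on the laws supported in any fixed finite set. For each $\epsilon>0$ we have $\prob(|U-\E U|>\epsilon n)\le e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
Transposing two clones changes $U$ by at most two. This gives concentration by Azuma's inequality, and shows that inserting or deleting a clone changes $\E U$ by $O(1)$. It therefore suffices to prove that $a_n/n$ converges, where $a_n=\E U$ when $n\Lambda(d)+O(1)$ variables have degree $d$.

Split the variables into two such sets, of sizes $n_1,n_2$ within a factor two of each other. Let them hold fractions $p$ and $1-p$ of the clones. Each step adds a clause. A step of the first kind chooses one of the two sets, with probabilities $p$ and $1-p$, and takes all $k$ clones from it. A step of the second kind makes this choice independently for each clone.

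Up to $O(n^{-2/3})$, a clause whose clones are drawn from a law $\nu$ raises $U$ with probability $\sum_B\nu(B)^k$. For SAT there is one set $B$, consisting of the clones that are false in all optimal assignments. For NAE-SAT the sets $B$ are the classes of clones that agree in all optimal assignments. The expression is convex in $\nu$, so the replacement scheme gives $a_n\le a_{n_1}+a_{n_2}+O(n^{2/3})$. By the theorem of de Bruijn and Erd\H{o}s \cite{dBE}, this inequality for $1/2\le n_1/n_2\le2$ implies that $a_n/n$ converges.
\qed\end{proof}

For $0\le\lambda\le1$ define
\[
G_\Lambda(\lambda)=\sum_d\hat\Lambda(d)\sum_{j\ge0}\Big(1-\frac{j+1}{d}\Big)^{+}\lambda^j .
\]
The inner sum is at most $d$, and its coefficients are nondecreasing in $d$. The constant term of $G_\Lambda$ is $1-1/\bar d$. Hence
\begin{equation}\label{eq:strict}
G_{\Lambda_{\alpha'}}-G_{\Lambda_\alpha}\ge\frac{2}{k\alpha}-\frac{2}{k\alpha'}\qquad\text{for }2/k\le\alpha<\alpha'.
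\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
If $G_\Lambda\le G_{\Lambda'}$ on $[0,1]$, then $e(\Lambda)\le e(\Lambda')$.
\end{lemma}
\begin{proof}
Take an even number $m$ of clauses. Fill a uniformly random half of their positions with the constant true, and the other half with false. To add a variable of degree $d$, choose $d$ true and $d$ false constants uniformly, and replace them by its positive and negative clones. A step of kind $\Lambda$ adds a variable of degree $d$ with probability $\Lambda(d)/\bar d$, and otherwise does nothing. On average it consumes one constant of each value.

Condition on the variables already placed, and suppose that $2M$ constants remain. The set $\omega$ of true constants is a uniform $M$-subset of their positions. Let $f(\omega)$ be the resulting value of $U$. Adding a variable of degree $d$ turns it into $\min\{f(\omega),f(\omega')\}$, where $\omega'$ arises by exchanging $d$ elements of $\omega$ with $d$ elements of its complement. The pair $(\omega,\omega')$ is exchangeable, so the expected decrease is $\frac12\E|f(\omega)-f(\omega')|$.

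Let $K$ be the Markov operator that removes a uniform element of $\omega$ and then inserts a uniform element of the complement of what remains. It is the product of an operator and its adjoint, so its spectrum lies in $[0,1]$. We can couple $d$ steps of $K$ with $\omega'$, except with probability $O(1/M)$. In either case $f$ changes by at most $2d$. With $f_j=\mathbf 1\{f>j\}$, the expected decrease is therefore
\[
\sum_{j\ge0}\E\big[f_j\,(I-K^d)f_j\big]+O(1/M)=\int_0^1(1-\lambda^d)\,\rho(d\lambda)+O(1/M),
\]
where the spectral measure $\rho$ is nonnegative and does not depend on $d$. Finally,
\[
\sum_d\frac{\Lambda(d)}{\bar d}(1-\lambda^d)=(1-\lambda)-(1-\lambda)^2G_\Lambda(\lambda).
\]
So a step of kind $\Lambda$ lowers $U$ at least as much as one of kind $\Lambda'$, up to $O(1/M)$. The replacement scheme completes the proof.
\qed\end{proof}

The slack in (\ref{eq:strict}) allows us to pass from few violated clauses to none.

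\begin{lemma}\label{lem:repair}
If $2/k\le\alpha<\alpha'$ and $e(\Lambda_{\alpha'})=0$, then the formula of density $\alpha$ is satisfiable w.h.p.
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$ and put $M=\lfloor\epsilon n\rfloor$. Let $F_0$ be the formula without its first $M$ clauses. Pair up the $kM$ positions of these clauses in a fixed way, leaving at most one unpaired, and call the resulting pairs of clones \emph{links}. The first $M$ links consist of the first two clones of each of these clauses. A link is satisfied when its clones have different values. It suffices to satisfy $F_0$ and the first $M$ links.

\emph{Step 1: all links and almost all of $F_0$.}
The links form a multigraph on the variables. When we explore it, each new clone lies in a link with conditional probability $O(\epsilon)$. Hence it is a forest with probability $1-O(\epsilon)$, and a given variable lies in a component with more than $s$ variables with probability at most $(C\epsilon)^s$.

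A tree component has exactly two assignments that satisfy its links, and they are complementary. Each makes half of the unlinked clones true. The component therefore acts in $F_0$ as one variable, of degree $\sum_v d_v$ minus the number of its links. Merge in this way all tree components with at most $s$ variables. Replace the unlinked clones of the other components by variables of degree one. The new degree law converges in probability to a law $\Lambda'$. By the tail bound above, $G_{\Lambda'}\le G_{\Lambda_\alpha}+O(\epsilon)$ uniformly in $s$. For small $\epsilon$, (\ref{eq:strict}) and Lemma~\ref{lem:compare} give $e(\Lambda')=0$.

The fraction of replaced clones tends to zero as $s\to\infty$. So for each $\delta>0$, with probability $1-O(\epsilon)-o(1)$, some assignment satisfies all links and violates at most $\delta n$ clauses of $F_0$. The constant in $O(\epsilon)$ does not depend on $\delta$.

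\emph{Step 2: removing the violations.}
Put $T=\lfloor5M/4\rfloor$. Let $\tau_j$ be the largest $t\le T$ such that some assignment satisfies the first $t$ links and violates at most $j$ clauses of $F_0$. Put $\tau_j=-1$ if there is no such $t\ge0$. Define $\tau'_j$ in the same way for $F_0-a$, where $a$ is the last clause. If $\tau_{j+1}>\tau_j$, a witness for $\tau_{j+1}$ violates exactly $j+1$ clauses. Deleting any one of them raises $\tau_j$ to at least $\tau_{j+1}$. By symmetry among the clauses,
\begin{equation}\label{eq:sym}
\prob(\tau_{j+1}-\tau_j>s)\le\frac{m}{j+1}\,\prob(\tau'_j-\tau_j>s).
\end{equation}

Expose $F_0-a$, then the first $T$ links in order, and then $a$. Call two clones \emph{$t$-equivalent} if they agree in every assignment that satisfies the first $t$ links and violates at most $j$ clauses of $F_0-a$. Put $t_0=\tau'_j-s$. Let $Q$ be the number of ordered pairs of distinct $t_0$-equivalent clones that are still unexposed after link $T$, divided by the square of the total number of clones. Put $Q=0$ if $t_0<0$.

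If $\tau'_j-\tau_j>s$, then $t_0\ge0$ and the clones of $a$ are $t_0$-equivalent. At least $M/2$ clones are unexposed when $a$ is drawn, and $k\ge3$. So this event has conditional probability $O(Q^{3/2})$.

If $Q\ge z>0$, then for each $t$ with $t_0\le t<\tau'_j$, link $t+1$ had conditional probability at least $z$ of joining two $t$-equivalent clones. That would have ended the process, and it did not happen. The probability of surviving $s$ steps that each have this risk is at most $(1-z)^s$. Hence $\E Q^{3/2}=O(s^{-3/2})$.

Summing (\ref{eq:sym}) over $s$ gives $\E(\tau_{j+1}-\tau_j)=O((n/(j+1))^{2/3})$ for $j<n$. Therefore $\E(\tau_{\lfloor\delta n\rfloor}-\tau_0)\le C_\epsilon\delta^{1/3}n$. By Step 1 and Markov's inequality,
\[
\prob(\tau_0<M)\le O(\epsilon)+C'_\epsilon\delta^{1/3}+o(1).
\]
Let $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$.
\qed\end{proof}

\begin{theorem}\label{thm:exist}
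For every $k\ge3$ there is a number $\alpha^*\in(0,\infty)$ with the following properties. If $\alpha<\alpha^*$, the regular random formula is satisfiable w.h.p. If $\alpha>\alpha^*$, then with probability $1-e^{-\Omega(n)}$ every assignment violates $\Omega(n)$ clauses. The same holds for NAE-satisfiability, with a number $\alpha^*_{\rm NAE}$.
\end{theorem}
\begin{proof}
For $\alpha\le2/k$ each variable has at most two clones. Regard it as an edge between their clauses, with one extra vertex for the leftover clones. Every multigraph has an orientation in which in-degrees and out-degrees differ by at most one. Such an orientation gives an NAE-satisfying assignment.

Now put $\alpha^*=\sup\{\alpha\ge2/k:e(\Lambda_\alpha)=0\}$, and apply Lemma~\ref{lem:repair} below $\alpha^*$ and Lemma~\ref{lem:limit} above it. The supremum is finite, since the expected number of solutions tends to zero for large $\alpha$ \cite[Section 2]{RARS}.
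\qed\end{proof}

By continuity, $e(\Lambda_{\alpha^*})=0$. From now on we consider only ordinary satisfiability.

\section{Upper Bound on Threshold via Interpolation}

Let $P$ be a law on $[0,1)$, and let $\eta,\eta_1,\eta_2,\dots$ be independent samples from it. Put $u=\eta_1\cdots\eta_{k-1}$. Let $\Pi_A$ and $\Pi_B$ be independent products of $a$ and $b$ independent copies of $1-u$, and put
\[
z=z_{a,b}=\Pi_A+\Pi_B-\Pi_A\Pi_B .
\]
The \emph{survey propagation map} $\cT_\Lambda$ sends $P$ to the law of $\Pi_A(1-\Pi_B)/z$, where $(a,b)=(d-1,d)$ and $d$ has law $\hat\Lambda$. The \emph{complexity} is
\begin{equation}\label{eq:Sigma}
\begin{split}
\Sigma(\alpha,P)&=\sum_d\Lambda_\alpha(d)\Sigma_d(P),\\
\Sigma_d(P)&=\E\ln z_{d,d}-\frac{2d(k-1)}{k}\,\E\ln(1-\eta_1\cdots\eta_k).
\end{split}
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $k\ge3$, $\alpha\ge2/k$ and $\E|\ln(1-\eta)|<\infty$. If $\Sigma(\alpha,P)<0$, then $\alpha>\alpha^*$.
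\end{lemma}
\begin{proof}
Fix $y>0$, and take a Poisson process of points $\gamma\in\mathbb R$ with intensity $e^{y\gamma}$. For bounded independent marks $Y_\gamma$ distributed as $Y$, the mapping theorem gives
\begin{equation}\label{eq:ppp}
\E\min_\gamma(\gamma+Y_\gamma)=\E\min_\gamma\gamma-y^{-1}\ln\E e^{-yY}.
\end{equation}
An \emph{external literal} draws its own $\eta$ from $P$, and is then false at each $\gamma$ independently with probability $\eta$. For clauses made of clones and external literals, let $V$ be the minimum, over pairs $(\gamma,\sigma)$ of a point and an assignment, of $\gamma$ plus the number of violated clauses.

A step of the first kind adds a clause of $k$ clones with probability $1/k$, and otherwise a clause of $k$ fresh external literals. A step of the second kind adds a clause of one clone and $k-1$ fresh external literals. A new clause raises $V$ by the measure of the set of $s\in[0,1]$ for which it is violated by all pairs of value at most $V+s$. Let $b_s$ be the probability that a random unused clone is false on all these pairs, and $c_s$ the same probability for a fresh external literal. Since
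\[
\tfrac1k b_s^k+\tfrac{k-1}{k}c_s^k\ge b_sc_s^{k-1},
\]
the replacement scheme applies. Evaluating both ends by (\ref{eq:ppp}) gives
\begin{multline*}
y\alpha\,e(\Lambda_\alpha)-(k-1)\alpha\,\E\ln\big(1-(1-e^{-y})\eta_1\cdots\eta_k\big)\\
\ge-\sum_d\Lambda_\alpha(d)\,\E\ln\E\big[e^{-y\min(X_d,X_d')}\,\big|\,\eta\big].
\end{multline*}
Here $X_d$ and $X'_d$ count the violated clauses in two independent lists of $d$ external $(k-1)$-clauses, and we condition on all their parameters $\eta$. If $e(\Lambda_\alpha)=0$, monotone convergence as $y\to\infty$ gives $\Sigma(\alpha,P)\ge0$.
\qed\end{proof}

For the rest of the paper $k$ is sufficiently large. Put
\[
I=[\alpha_0-5,\alpha_0],\qquad \cD=\{d\in\mathbb N:|2d/k-\alpha_0|\le6\},\qquad D=\max\cD .
\]
Let $\cP$ be the set of laws with $\E(\eta-\frac12)^2\le2k^{-2}$ and $\E\ln^2(1-\eta)<\infty$.

\begin{lemma}\label{lem:fixed}
For each degree law $\Lambda$ on $\cD$, the map $\cT_\Lambda$ has exactly one fixed point $P_\Lambda$ in $\cP$. The function $\Sigma(\alpha,P_\Lambda)$ is jointly continuous in $\alpha\in I$ and $\Lambda$, and strictly decreasing in $\alpha$ for fixed $\Lambda$. Moreover,
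\begin{equation}\label{eq:expand}
\Sigma(\alpha,P_\Lambda)=\ln2-2^{-k-1}-\alpha\big(2^{-k}+\tfrac{k+1}{2}4^{-k}\big)+\tilde O_k(4^{-k}).
\end{equation}
\end{lemma}
\begin{proof}
Put $h=-\ln(1-\eta)$ and $g=-\ln(1-u)$. We use the Wasserstein $L^2$ distance between the laws of $h$. Couple two laws in $\cP$, marking the second by primes. Then
\begin{equation}\label{eq:max}
\|\max(\eta,\eta')\|_2\le\tfrac12+\tfrac2k .
\end{equation}
Since $0\le\partial g/\partial h_j\le\prod_{i\ne j}\eta_i$, we get $\|g-g'\|_2=O_k(k2^{-k})\|h-h'\|_2$.

The new value of $h$ is $\ln(1+e^s-\Pi_A)$, where $e^s=\Pi_A/\Pi_B$. On the domain $\Pi_A\le\min(1,e^s)$, its derivatives in $s$ and in $\Pi_A$ have absolute value at most one. In $s-s'$ all but one of the $2d-1$ means cancel, so $\|s-s'\|_2\le\sqrt{2D}\,\|g-g'\|_2$. Also $\E(1-u)^2\le1-e^{-3}2^{1-k}$ on $\cP$, so telescoping gives $\|\Pi_A-\Pi'_A\|_2\le De^{-\Omega_k(k)}\|g-g'\|_2$. Thus $\cT_\Lambda$ contracts distances between members of $\cP$ by a factor $e^{-\Omega_k(k)}$. This proves uniqueness.

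The point mass at $\eta=1/2$ is moved by $O_k(2^{-k})$. Banach's theorem on the ball $\|h-\ln2\|_2\le k^{-2}$, which lies in $\cP$, gives a fixed point. It depends continuously on $\Lambda$ and satisfies $\|h-\ln2\|_2=O_k(2^{-k})$. Continuity of $\Sigma$ follows from the same Lipschitz bounds.

At the fixed point, $q=\E\eta=\frac12+O_k(2^{-k})$ and $\|g+\ln(1-2^{1-k})\|_2=\tilde O_k(4^{-k})$. Taylor expansion gives
\begin{align*}
\E g&=q^{k-1}+\tfrac12 4^{1-k}+\tilde O_k(8^{-k}),\\
-\E\ln(1-\eta_1\cdots\eta_k)&=q^k+\tfrac12 4^{-k}+\tilde O_k(8^{-k}).
\end{align*}
For $a=b=d$ we have $\E s=0$, $\E s^2=\tilde O_k(8^{-k})$, $\E\Pi_A=2^{-k}+\tilde O_k(4^{-k})$ and $\E\Pi_A^2=O_k(4^{-k})$. Since $\ln(1+e^s-\Pi_A)=\ln2+s/2-\Pi_A/2+O_k(s^2+\Pi_A^2)$,
\[
\E\ln z_{d,d}=-d\,\E g+\ln2-2^{-k-1}+\tilde O_k(4^{-k}).
\]
The polynomial $\frac k2q^{k-1}-(k-1)q^k$ is stationary at $q=1/2$, so it equals $2^{-k}+\tilde O_k(8^{-k})$. This gives (\ref{eq:expand}).

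Finally, regard $\ln z$ as a function of $-\ln\Pi_A$ and $-\ln\Pi_B$. Its second derivatives are bounded, and its two first derivatives sum to $-1+\Pi_A\Pi_B/z$, where $\Pi_A\Pi_B/z\le\Pi_A$. Hence $\E\ln z_{d+1,d+1}-\E\ln z_{d,d}=-2^{1-k}+\tilde O_k(4^{-k})$. The piecewise linear function $\Sigma(\cdot,P_\Lambda)$ therefore has slopes $-2^{-k}+\tilde O_k(4^{-k})<0$.
\qed\end{proof}

The next two sections prepare the matching lower bound.

\section{Clusters}

A partial assignment $x$ is a \emph{core} of a formula if each variable that it assigns has two properties:
\begin{itemize}
\item[(i)] its $x$-true clones lie in at least $k/5$ clauses whose other clones are all $x$-false;
\item[(ii)] at most $k/10$ of its $x$-false clones fail to lie in a clause with an $x$-true clone.
\end{itemize}
The core is \emph{strong} if these hold with $9k/40$ and $k/40$ in place of $k/5$ and $k/10$. A union of compatible cores is a core, and a core remains one when unused clones are placed in new clauses. A strong core remains a core if we delete at most three clones' clauses at each variable.

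For an assignment $\sigma$ and a set $R$ of variables, let $Y(\sigma,R)$ count the false clones of $R$ that lie in satisfied clauses all of whose true clones belong to $R$.

\begin{lemma}\label{lem:geom}
Consider a random formula on $n$ variables with degrees in $\cD$. Let $\delta_n\to0$, and call an assignment \emph{low} if it violates at most $\delta_nn$ clauses. Then (a) and (b) hold with probability $1-e^{-\Omega(n)}$, and (c) holds with probability $1-O(n^{-10})$.
\begin{itemize}
\item[(a)] The distance between two low assignments is at most $k^{-3}n$, or is within $k^{-3}n$ of $n/2$.
\item[(b)] Every low assignment contains a strong core on at least $(1-k^{-3})n$ variables.
\item[(c)] $Y(\sigma,R)\le k|R|/100$ for all low $\sigma$ and all $R$ with $|R|\le k^{-3}n$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide the clones into at most four classes. The sequence of classes in the random list is an independent sequence conditioned on its totals, and the conditioning event has probability at least $n^{-5}$. We therefore work with independent positions, at the cost of a factor $n^5$. To include low assignments we give each violated clause weight $8^{-k}$, at the cost of a factor $e^{o(n)}$.

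Two assignments that agree on a fraction $\rho$ of the clones both satisfy a clause with probability $1-2^{1-k}+(\rho/2)^k$. The degrees differ by a relative amount $O_k(2^{-k})$. So the expected number of low pairs that agree on $\rho n$ variables has exponential rate at most
\[
-\rho\ln\rho-(1-\rho)\ln(1-\rho)-(1-\rho^k)\ln2+O_k(k2^{-k}).
\]
For $\rho\le0.9$ this is at most $-2(\rho-\frac12)^2+0.9^k+O_k(k2^{-k})$. For $0.9\le\rho\le1-1/k$ the entropy is below $0.33$ and $(1-\rho^k)\ln2>0.43$. For $k^{-3}\le1-\rho\le1/k$ the entropy is at most $(1-\rho)(1+3\ln k)$ and $(1-\rho^k)\ln2\ge k(1-\rho)/3$. This proves (a).

Every assignment makes half of the clones true. We may therefore insert a factor $\exp(-2^{-k})$ for each true clone and $\exp(2^{-k})$ for each false one. These change the weight of a clause by a factor $1+o_k(1)$. The mean weight of a clause becomes
\[
\cosh^k(2^{-k})-2^{-k}e^{k2^{-k}}+O_k(8^{-k})=1-2^{-k}-\tfrac k24^{-k}+\tilde O_k(8^{-k}).
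\]
Its $m$-th power, multiplied by $2^n$, is $\exp(O_k(2^{-k})n)$. Let $Y_a\ge0$ be a function of the classes in clause $a$ that vanishes if $a$ is violated. We obtain
\begin{equation}\label{eq:moment}
\sum_\sigma\E\big[\mathbf 1\{\sigma\text{ low}\}e^{\lambda\sum_aY_a}\big]\le\exp\big(O_k(2^{-k})n+(1+o_k(1))\,m\,\E_0(e^{\lambda Y_a}-1)\big),
\end{equation}
where $\E_0$ refers to independent positions.

Let $R$ hold a fraction $t$ of the clones, so that $|R|=(1+o_k(1))tn$. Suppose first that $2^{-k}k^{-3/2}\le t\le2k^{-3}$. Let $Y_a$ be the contribution of $a$ to $Y(\sigma,R)$, and take $e^\lambda=1/(kt)$. Then
\[
\E_0(e^{\lambda Y_a}-1)\le2^{-k}k^2t^2e^\lambda(1+t+te^\lambda)^{k-2}=O_k(kt2^{-k}).
\]
There are $e^{O_k(kt)n}$ sets $R$ of this size. So the probability that (c) fails at this size is at most
\[
\exp\Big(n\Big[O_k(2^{-k})+O_k(kt)-\frac{kt}{101}\ln\frac1{kt}\Big]\Big)=e^{-\Omega(n)} .
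\]

For smaller $t$ we avoid the sum over $\sigma$. The contribution of $a$ is at most $Y'_a=(j-1)^+$, where $j$ is its number of clones in $R$. Take $e^\lambda=1/(kt2^k)\ge\sqrt k$. Again $\E_0(e^{\lambda Y'_a}-1)=O_k(kt2^{-k})$, and there are at most $\exp(|R|(\lambda+O_k(k)))$ sets. The failure probability at this size is at most $n^5e^{-\lambda k|R|/200}$. Since $\lambda|R|\ge\frac12\ln n$, summing over sizes proves (c).

Say that a variable \emph{supports} a clause if it supplies the only true clone. Apply (\ref{eq:moment}) with $\lambda=-1$, where $|R|=\lceil k^{-4}n\rceil$ and $Y_a$ indicates that $R$ supports $a$. The second term in the exponent is at most $-0.43k|R|$. So with probability $1-e^{-\Omega(n)}$, under every low $\sigma$, fewer than $\lceil k^{-4}n\rceil$ variables support fewer than $k/4$ clauses.

Start with a set $R$ of size $r_0=\lceil2k^{-4}n\rceil$ that contains these variables and all variables with a violated clause or a leftover clone. Repeatedly add a variable if more than $k/40$ of the clauses it supports meet $R$, or if more than $k/40$ of its false clones lie in clauses whose true clones all belong to $R$. Each addition raises $Y(\sigma,R)$ by more than $k/40$. At size $2r_0$ we would have $Y(\sigma,R)>k|R|/80$, which we excluded with probability $1-e^{-\Omega(n)}$. So the process stops earlier, and the restriction of $\sigma$ to the other variables is a strong core. This proves (b).
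\qed\end{proof}

We now define the ensemble used in the cavity calculation. From here on $n$ is a scale parameter. Let $y=y_n\to\infty$ with $y\le\ln n$. Let $\bt=(t_d)_{d\in\cD}$ be a nonnegative vector whose sum $|\bt|$ is at least one and bounded.

Take independent Poisson numbers of variables of each degree $d$, with means $t_dn$. Let $F^+$ be the random formula on them, with $N$ clones in all. Let $X$ be uniform on the real interval $[n_*,2n_*]$, where $n_*=\lceil n^{2/3}\rceil$. Keep only the first $\lfloor N/k-X\rfloor$ clauses of $F^+$, and call them \emph{main}. The clones outside them form the \emph{pool}. Then add \emph{extra} clauses: unit clauses and \emph{short} clauses of length $k-1$, their two numbers being independent Poisson variables of mean $n^{1/10}$. Their clones are independent uniform samples from the pool, and remain in the pool. Call the result $F$.

The energy $H(\sigma)$ is the number of violated main and extra clauses, plus the penalty
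\[
\big(\text{number of false pool clones}-\lceil0.7\,|\text{pool}|\rceil\big)^+ .
\]
Let $Z$ be the maximum of $\sum_{\sigma\in S}e^{-yH(\sigma)}$ over sets $S$ in which any two assignments differ on more than a quarter of the variables. Put $\Phi_n(\bt)=\E\ln(1+Z)$.

From now on an assignment is low if it violates at most $n/\sqrt y$ main clauses. Applying Lemma~\ref{lem:geom} to $F^+$ with twice this bound shows that $F$ inherits (a) and (c). By (a) the low assignments split into \emph{clusters} of small diameter. For a cluster $C$, let $H(C)=\min_{\sigma\in C}H(\sigma)$, call the minimizers \emph{ground states}, and put $w(C)=e^{-yH(C)}$. Then
\begin{equation}\label{eq:Z}
Z=\sum_Cw(C)+O(e^{-n}).
\end{equation}
Clusters with $H(C)>n/(4\sqrt y)$ have total weight $O(e^{-n})$, and we ignore them. If two formulas satisfying (a) differ in $O(n^{2/3})$ clauses and variables, each remaining cluster of one lies next to a unique cluster of the other. We identify the two.

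It follows from (\ref{eq:Z}) that changing $j=O(n^{2/3})$ clauses and variables changes $\ln(1+Z)$ by $O(jy)$, as long as (a) holds. This controls the fluctuations due to the degree counts, the pool and the extra clauses. For fixed degrees, a transposition in $F^+$ changes the corresponding quantity by at most $2y$. Azuma's inequality now gives
\begin{equation}\label{eq:conc}
\ln(1+Z)=\Phi_n(\bt)+o(n)\qquad\text{with probability }1-O(n^{-10}).
\end{equation}

Below, $c_0$ denotes a small positive constant. With probability $1-O(n^{-c_0})$, no variable has more than three pool clones, and no clone occurs twice in the extra clauses.

\begin{lemma}[Rigidity]\label{lem:rigid}
With probability $1-O(n^{-c_0})$ the following holds for every cluster $C$. The union $x_C$ of all cores of the main formula that are contained in members of $C$ is a core. It assigns all but a fraction $k^{-3}$ of the variables. If $\sigma'\in C$ contradicts $x_C$ on $j$ variables, then $H(\sigma')\ge H(C)+j$.
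\end{lemma}
\begin{proof}
Let $x$ be a core contained in $\sigma\in C$, and let $\sigma'\in C$ contradict it on the set $R$. Reset $\sigma'$ to $x$ on $R$. By (i) and (c), at least $(k/5-k/100)|R|$ main clauses become satisfied. By (ii), at most $k|R|/10$ become violated. The extra clauses and the penalty add at most $6|R|$. So the new assignment is in $C$, and its energy is smaller by at least $|R|$.

Every ground state therefore contains every such core. Their union is thus a core contained in a ground state, and the same estimate applies to it. The bound on its size follows from (b), since a strong core of $F^+$ is a core of the main formula.
\qed\end{proof}

Note that $x_C$ does not depend on the extra clauses, and can only grow when main clauses are added.

Call a pair $(C,C')$ \emph{good} if it has two properties. First, each of $x_C$ and $x_{C'}$ makes at least a fraction $\frac12-k^{-2}$ of the pool true, and at least that fraction false. Second, if $C\ne C'$, at least a fraction $\frac34-k^{-2}$ of the pool is true in one or both of them. Write $\av\cdot$ for the probability measure on clusters with weights $w(C)$, and for its powers.

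\begin{lemma}\label{lem:good}
Fix $\epsilon>0$ and suppose that $\Phi_n(\bt)\ge\epsilon n$. With probability $1-O(n^{-c_0})$, the pairs that are not good have mass at most $e^{-\sqrt n}$ under $\av\cdot$, and each cluster has mass at most $e^{-\epsilon n/2}$.
\end{lemma}
\begin{proof}
The second claim follows from (\ref{eq:conc}), since $w(C)\le1$. The extra clauses change weights by a factor $e^{O(yn^{1/10})}$, so we may drop them and prove a bound $e^{-\Omega(n^{2/3})}$. Condition on the degrees and on the number $M$ of deleted clauses. Put $\gamma=k^{-5}$. In this proof $Z$ and $Z^+$ are the sums of the cluster weights $w$ of $F$ and $w^+$ of $F^+$, where $F^+$ has no penalty.

For each cluster of $F^+$, choose a ground state and a strong core in it as in (b), without regard to the order of the clauses. Call a pair of clusters \emph{unbalanced} if these cores fail the inequalities that define a good pair. By (a) and (b), the inequalities hold on the set of all clones with a margin of $k^{-2}/2$. The deleted clauses form a uniform $M$-subset. By Hoeffding's inequality, each pair is unbalanced with probability at most $e^{-3\gamma M}$.

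Let $W^+$ be the total weight of the unbalanced pairs. By Markov's inequality, $W^+\le e^{-2\gamma M}(Z^+)^2$ except with probability $e^{-\gamma M}$. The chosen ground states of a balanced pair pay no penalty in $F$, so their clusters have $w\ge w^+$. Hence, except with probability $2e^{-\gamma M}$,
\begin{equation}\label{eq:Wplus}
F^+\text{ satisfies (a) and (b), and}\quad W^+\le2e^{-2\gamma M}Z^2 .
\end{equation}

Now condition on $F$, so that $F^+$ arises from a uniform arrangement of the pool. We claim that for any two clusters, with probability at least $\pi=e^{-\gamma M/2}$, the number of clauses of $F^+$ violated by a fixed ground state of each is at most its energy in $F$. A ground state that makes more than $0.8$ of the pool false pays a penalty of at least $M$, so it needs no attention. For the others it suffices that all $M$ new clauses be satisfied.

Record the truth values of the pool clones under the two ground states. This gives a uniform word of fixed composition over four letters. Call a new clause \emph{poor} if it has fewer than two true clones under a ground state that needs attention. With probability at least $1/2$, at most $4k\,0.8^{k-1}M$ clauses are poor. Each can be repaired by two transpositions with two clauses that are not poor, using each donor only once. So half of all words are within Hamming distance $16k\,0.8^{k-1}M$ of a successful word. A ball of this radius contains at most $\exp(O_k(k^20.8^k)M)$ words, which proves the claim.

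Suppose that $F$ satisfies Lemma~\ref{lem:rigid} and the bound of three pool clones per variable, and that the pairs that are not good have weight $W\ge e^{-\gamma M}Z^2$. Such pairs are unbalanced in $F^+$, because the strong cores are contained in the cores $x_C$. The weight of those that succeed in the claim is at most $W$ and has mean at least $\pi W$. So it exceeds $\pi W/2$ with probability at least $\pi/2$, and in that case (\ref{eq:Wplus}) fails. The probability of such an $F$ is therefore at most $4e^{-\gamma M/2}$.
\qed\end{proof}

\section{Cavity Method}

Throughout this section $n\to\infty$ along any sequence with $\bt_n\to\bt$ and $\Phi_n(\bt_n)\ge\epsilon n$. Put $\Lambda=\bt/|\bt|$. The events excluded so far have probability $O(n^{-c_0})$. Since $y\le\ln n$, they contribute $o(1)$ to the expectation of any quantity of size $O(y^2)$. Failures of (a) are exponentially rare and may also be ignored.

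The ensemble has two invariance properties, each with error $O(n^{-c_0})$ in total variation.
\begin{itemize}
\item[(S1)] The law of $F$ is unchanged if we add an extra unit clause, an extra short clause, or a main clause, made of random pool clones.
\item[(S2)] Let $i$ be a uniform pool clone. The pair $(F,i)$ has the law of $(F+v,\ell)$. Here $v$ is a new variable with the size-biased degree law of $\bt_n/|\bt_n|$, and $\ell$ is a uniform clone of $v$, which joins the pool. Each other clone of $v$ forms a new main clause with $k-1$ random clones taken from the pool.
\end{itemize}
Indeed, the first operation shifts a Poisson count, or $X$, by one. For the second, the variable of $i$ has size-biased degree, and with probability $1-O(n^{-1/3})$ its other clones lie in distinct main clauses. Removing it and these clauses leaves a uniform arrangement, with the counts and $X$ shifted by $O(1)$. The extra clauses are unlikely to meet any of the clones involved.

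In (S2), remove the clone of $v$ from each new clause. Let $A$ be the $d-1$ resulting short clauses that contained the literal $\ell$, and $B$ the $d$ that contained its negation. Setting $\ell$ true requires $B$, and setting it false requires $A$.

For a bounded addition $c$ to $F$, let $\Delta_c(C)$ be the resulting increase in $H(C)$, and let
\[
L(c)=-\ln\av{e^{-y\Delta_c}}
\]
be the \emph{loss}. We put $L(c)=0$ on the excluded events. By Lemmas~\ref{lem:rigid} and~\ref{lem:good}, outside an exponentially small mass of clusters, the ground states before and after the addition contain $x_C$ and pay no penalty. For these clusters $\Delta_c$ is a nonnegative integer. It is zero exactly when some ground state extends to satisfy $c$, and then the new ground states are these extensions. Write $\av\cdot_c$ for $\av\cdot$ conditioned on $\Delta_c=0$.

Let $\xi_i(C)$ indicate that the pool clone $i$ is false in all ground states of $C$. It is one if $i$ is $x_C$-false, and zero if $i$ is $x_C$-true. For a good pair of distinct clusters, the average over $i$ therefore satisfies
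\begin{equation}\label{eq:overlap}
\E_i\big(\xi_i(C)-\tfrac12\big)\big(\xi_i(C')-\tfrac12\big)\le2k^{-2}.
\end{equation}

\begin{lemma}\label{lem:loss}
The losses due to a unit clause, a short clause, a main clause, or a new variable with its clauses are bounded in $L^2$.
\end{lemma}
\begin{proof}
Write $L(i)$ for the loss due to the unit clause $i$. Then $L(i)\le-\ln(1-\av{\xi_i})$. By (\ref{eq:overlap}) and Lemma~\ref{lem:good}, $\E_i(\av{\xi_i}-\frac12)^2\le2k^{-2}+o(1)$. So $L(i)>\ln4$ for at most a fraction $33k^{-2}$ of the pool. A short clause $a$ has $L(a)\le\min_{i\in a}L(i)$. Hence
\[
\E L(a)^2\le(\ln4)^2+(33k^{-2})^{k-2}\,\E L(i)^2+o(1).
\]
In (S2), adding $v$ together with the unit clause $\ell$ costs no more than adding $B$. So the loss due to $\ell$ in $F+v$ is at most $L(B)+o(1)$. Adding the clauses of $B$ one at a time and using (S1) gives $\|L(i)\|_2\le D\|L(a)\|_2+o(1)$. Since $D^2(33k^{-2})^{k-2}<1/2$, both norms are bounded. Finally, a main clause costs no more than a short clause, and a new variable no more than $B$.
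\qed\end{proof}

We have $0\le\av{e^{-y\Delta_c}}-\av{\Delta_c=0}\le e^{-y}+o(1)$. So $\av{\Delta_c=0}$ is bounded away from zero in probability, and $\av\cdot_c$ is within $o(1)$, in expected total variation, of the measure of the enlarged formula.

The next lemma shows that random pool clones can be set independently within a cluster.

\begin{lemma}\label{lem:product}
Sample $C$ from $\av\cdot$, and sample a fixed number of pool clones. W.h.p., some ground state of $C$ makes true all the sampled clones $i$ with $\xi_i(C)=0$.
\end{lemma}
\begin{proof}
Call a variable \emph{loose} if none of its clones lies in a main clause whose other clones are all $x_C$-false. Call a main clause loose if it has no $x_C$-true clone. A clone is \emph{$j$-deep} if its variable starts a path with $j$ loose clauses and $j+1$ loose variables, all distinct. These notions ignore the extra clauses. Anything in $F$ that is loose after adding main clauses was loose before. Let $p_j$ be the upper limit of the larger of
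\[
\E\av{i\text{ is $j$-deep}}\qquad\text{and}\qquad\E\av{i\text{ is $j$-deep}}_i .
\]

We bound $p_{j+1}$ by (S2). The first measure becomes $\av\cdot$ conditioned on $\Delta_A=0$ or $\Delta_B=0$, and the second becomes $\av\cdot_B$. Both are at most $\av\cdot_A+\av\cdot_B$. The sampled pool clones are w.h.p.\ far apart, so a short path from $v$ uses only one new clause. If $\ell$ is $(j+1)$-deep, two things therefore happen in $F$. No clause of $A\cup B$ is entirely $x_C$-false. And some $a\in A\cup B$ is \emph{active}, meaning that it has a $j$-deep clone and no $x_C$-true clone.

We estimate this event under $\av\cdot_B$; the other measure is treated in the same way. The clauses of $A$ are independent of this measure and of $C$. By Lemma~\ref{lem:good}, the probability that none of $d-2$ given clauses of $A$ is entirely $x_C$-false is at most
\[
\beta=\big(1-(\tfrac12-k^{-2})^{k-1}\big)^{d-2}=O_k(2^{-k}).
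\]
Put $\kappa=(\frac12+k^{-2})^{k-3}$. For $a\in A$, use (S1) to absorb $B$ into $F$. The clause $a$ is then active with probability at most $k\kappa p_j+o(1)$.

For $a\in B$, absorb the other clauses of $B$ into $F$, and use $\av\cdot_a\le\sum_{i\in a}\av\cdot_i$. Fix $i$ and the deep clone $i'$. The remaining clones of $a$ are independent of the measure, and contribute at most $\kappa$. The clone $i'$ contributes at most $p_j+o(1)$, by definition if $i'=i$, and by (S1) otherwise. Altogether,
\[
p_{j+1}\le O_k(\beta Dk^2\kappa)\,p_j=O_k(k^32^{-k})\,p_j .
\]
Hence $p_j\to0$.

Next, for each fixed $j$, w.h.p.\ no ground state violates a main clause within distance $j$ of a random pool clone. This follows by induction from (S2). When $\Delta_v=0$, the new ground states satisfy the new clauses and restrict to old ground states. By Lemma~\ref{lem:loss}, an event of probability $o(1)$ under $\E\av\cdot$ keeps this property after conditioning on $\Delta_v=0$. Also, w.h.p.\ no extra clause lies within distance $j$ of a random pool clone.

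Call a variable \emph{unfrozen} if it takes both values among the ground states. Join two unfrozen variables if they share a loose main clause or an extra clause. An unfrozen variable whose main clauses are never violated by a ground state must be loose. So, except with probability $O(p_j)+o(1)$, the unfrozen variables of the sampled clones lie in distinct components, each of radius less than $j$.

Exchange the values of two ground states on one component. Every clause is either satisfied by $x_C$ or has all its unfrozen variables in one component, and the penalty remains zero. The sum of the two energies is therefore preserved, so both results are ground states. We can thus choose the values on the different components separately. Let $j\to\infty$.
\qed\end{proof}

We can now identify the joint law of the indicators $\xi_i$.

\begin{lemma}[Replica symmetry]\label{lem:rs}
Sample clusters $C_1,C_2,\dots$ from $\av\cdot$ and pool clones $i_1,i_2,\dots$, all independently given $F$. The array $(\xi_{i_j}(C_r))_{r,j}$ converges in law to the following one. Draw $\eta_1,\eta_2,\dots$ independently from $P_\Lambda$, and then let the entries be independent, with mean $\eta_j$ in column $j$.
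\end{lemma}
\begin{proof}
Any subsequential limit is invariant under permutations of rows and of columns. By the Aldous--Hoover theorem \cite{Ald}, its entries are conditionally independent with means $\eta(\theta_0,\omega_r,\theta_j)$, for a measurable function $\eta$ and independent uniform variables $\theta_0,\omega_r,\theta_j$. Write $\eta_j(\omega)=\eta(\theta_0,\omega,\theta_j)$ and write $\mu$ for the average over $\omega$. For $f\ge0$ let $\mu_f$ be the measure $\mu$ reweighted by $f/\mu(f)$.

We identify $\omega$ with the function $\eta(\theta_0,\omega,\cdot)\in L^2$, which the law of large numbers recovers from the tail of a row. Thus $\eta_j(\omega)$ is the conditional mean of entry $j$ given the tail, under the empirical law of the rows. In particular it is determined by the array, and this remains true after reweighting by a function of finitely many other columns.

By (\ref{eq:overlap}), $\int(\eta(\theta_0,\omega,\theta)-\frac12)(\eta(\theta_0,\omega',\theta)-\frac12)\,d\theta\le2k^{-2}$ for almost all $\omega,\omega'$. The left side is continuous on $L^2\times L^2$. So the bound holds for all $\omega,\omega'$ in the support, and in particular
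\begin{equation}\label{eq:state}
\int\big(\eta(\theta_0,\omega,\theta)-\tfrac12\big)^2d\theta\le2k^{-2}\qquad\text{for almost all }\omega .
\end{equation}

Form $u,\Pi_A,\Pi_B$ and $z=z_{d-1,d}$, with $d$ of law $\hat\Lambda$, from disjoint auxiliary columns. They are now functions of $\omega$. By Lemma~\ref{lem:product}, w.h.p.\ a bounded set of short clauses has $\Delta=0$ exactly when each of them has a clone with $\xi=0$. In that case adding them does not change $\xi$ on other sampled clones. In (S2), the new clone $\ell$ has $\xi_\ell=1$ exactly when $\Delta_A=0$ and $\Delta_B>0$. The normalizing factors are bounded away from zero in probability. So (S1) and (S2) pass to the limit, and give two identities.
\begin{itemize}
\item[(I1)] The array $(\eta_j(\omega_r))$ keeps its law if the $\omega_r$ are drawn from $\mu_\Pi$, where $\Pi$ is a product of finitely many factors $1-u$.
\item[(I2)] It keeps its law if the $\omega_r$ are drawn from $\mu_z$ and the first column is replaced by $1-\Pi_B/z$.
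\end{itemize}

\emph{Step 1: integrability.}
Let $Q(t)=\E\mu(-\ln(1-\eta_1)>t)$. We have $\mu_z\le\mu_{\Pi_A}+\mu_{\Pi_B}$ and $z\le1$. Under $\E\mu_{\Pi_A}$ the variable $\Pi_B$ has its unweighted law, by (I1). Under $\mu_{\Pi_B}$ it is stochastically larger than under $\mu$. So (I2) gives
\[
Q(Dt)\le2\,\E\mu(-\ln\Pi_B>Dt)\le2D\,\E\mu(-\ln(1-u)>t).
\]
The last event requires $-\ln(1-\eta_j)>t$ for all $k-1$ factors of $u$. For $t\ge\ln4$, (\ref{eq:state}) yields
\[
Q(Dt)\le2D(32k^{-2})^{k-2}Q(t)\le D^{-3}Q(t).
\]
Hence $\E\mu(\ln^2(1-\eta_1))<\infty$. This justifies the expectations below.

\emph{Step 2: contraction.}
For $a,a'>0$ put
\[
\phi(a,a')=(a-a')\ln\frac a{a'}=\int_0^1\frac{(a-a')^2}{(1-s)a+sa'}\,ds .
\]
The integral shows that $\phi$ is subadditive in the pair $(a,a')$. Let a prime denote evaluation at a second sample $\omega'$. The symmetrized relative entropy of $\mu_f$ and $\mu_g$ is
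\begin{equation}\label{eq:J}
J(f,g)=(\mu_f-\mu_g)\Big(\ln\frac fg\Big)=\frac{\mu^{\otimes2}\big[gg'\phi(f/g,f'/g')\big]}{2\mu(f)\mu(g)} .
\end{equation}
Put $S_1=\E J(1-\eta_1,1)$ and $S_2=\E J(1-u,1)$. Both are finite by Step 1.

Let $W_j=\prod_{i\ne j}\max(\eta_i,\eta'_i)$, with $i$ ranging over the factors of $u$. We have $(u-u')^2\le k\sum_jW_j^2(\eta_j-\eta'_j)^2$ and $1-u\ge1-\eta_j$. The integral formula gives
\[
J(1-u,1)\le k\sum_j\frac{\mu^{\otimes2}\big[W_j^2\,\phi(1-\eta_j,1-\eta_j')\big]}{2\mu(1-\eta_j)} .
\]
For fixed $\omega,\omega'$, average over the columns $i\ne j$ using (\ref{eq:state}) and (\ref{eq:max}). We obtain
\begin{equation}\label{eq:S2}
S_2\le k^2\big(\tfrac12+\tfrac2k\big)^{2k-4}S_1 .
\end{equation}

In the other direction, (I2) gives $S_1=\E J(z,\Pi_B)$. Put $f=z/\Pi_B$. Then $f\ge1$ and $f+1=\Pi_A/\Pi_B+(2-\Pi_A)$. By the integral formula, subadditivity, and $2-\Pi_A\ge\Pi_A$,
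\[
\phi(f,f')\le2\phi(f+1,f'+1)\le2\phi\Big(\frac{\Pi_A}{\Pi_B},\frac{\Pi'_A}{\Pi'_B}\Big)+2\phi(\Pi_A,\Pi'_A).
\]
Since $\mu(z)\ge\mu(\Pi_A)\ge\mu(\Pi_A\Pi_B)$, (\ref{eq:J}) gives
\[
J(z,\Pi_B)\le2J(\Pi_A,\Pi_B)+2J(\Pi_A\Pi_B,\Pi_B).
\]
Expand the logarithms in these two terms as sums over clauses. For each clause, (I1) removes the reweighting by all the others, and its contribution has expectation $S_2$. Given $d$, the two terms therefore have expectations $2(2d-1)S_2$ and $2(d-1)S_2$. So $S_1\le6DS_2$.

Together with (\ref{eq:S2}), this gives $S_1\le O_k(k^32^{-k})S_1$. Hence $S_1=0$, and $\eta_j(\omega)$ almost surely does not depend on $\omega$.

\emph{Step 3: the fixed point.}
Given $\theta_0$, the $\eta_j$ are now independent with some law $P$, which lies in $\cP$ by (\ref{eq:state}) and Step 1. This law is the empirical law of the columns $j\ge2$. Given it, the first column has law $P$ in the original array, and law $\cT_\Lambda P$ in the array of (I2). So $P=\cT_\Lambda P$ almost surely, and $P=P_\Lambda$ by Lemma~\ref{lem:fixed}.
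\qed\end{proof}

\begin{lemma}\label{lem:deriv}
For each $d\in\cD$ we have $\dfrac1n\dfrac{\partial\Phi_n}{\partial t_d}(\bt_n)\to\Sigma_d(P_\Lambda)$.
\end{lemma}
\begin{proof}
Let $c$ be a new main clause. Let $v$ be a new variable of degree $d$, all of whose clones form new main clauses with pool clones. By Lemmas~\ref{lem:loss}, \ref{lem:product} and~\ref{lem:rs},
\[
\E L(c)\to-\E\ln(1-\eta_1\cdots\eta_k),\qquad \E L(v)\to-\E\ln z_{d,d},
\]
where the right sides are evaluated at $P_\Lambda$.

By the Poisson formula, the normalized derivative is the change in $\E\ln(1+Z)$ when the ensemble has one more variable of degree $d$. With probability $1-O(n^{-1/3})$ its clones lie in distinct main clauses. Otherwise boundedly many transpositions arrange this, at a cost $O(y)$. Removing the variable and its clauses leaves
\[
\Big\lfloor\frac{N+2d}{k}-X\Big\rfloor-2d=\Big\lfloor\frac Nk-X-s\Big\rfloor,\qquad s=\frac{2d(k-1)}{k},
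\]
main clauses. This is the original ensemble with $X$ shifted by $s$.

The variable $X$ is uniform on an interval of integer length. So the derivative of $\E\ln(1+Z)$ with respect to the shift is the average effect of removing one main clause, which is $\E L(c)+o(1)$. The total change is $s\,\E L(c)-\E L(v)+o(1)$, and this tends to $\Sigma_d(P_\Lambda)$.
\qed\end{proof}

\section{Value of Threshold}

To use Lemma~\ref{lem:deriv} we need a starting point with exponentially many clusters. Every density in $I$ below the threshold provides one.

\begin{lemma}\label{lem:start}
If $\alpha_1\in I$ and $\alpha_1<\alpha^*$, then there are $\epsilon>0$ and a sequence $y_n\to\infty$ with $y_n\le\ln n$ such that $\Phi_n(\Lambda_{\alpha_1})\ge2\epsilon n$ for all large $n$.
\end{lemma}
\begin{proof}
Independently of the formula, choose $\lfloor\delta n\rfloor$ disjoint pairs of variables uniformly at random. For each pair, toss a fair coin to require its values to be equal or opposite. Such a pair acts as one variable whose degree is the sum of the two degrees. For small $\delta$, the new degree law $\Lambda'$ satisfies $G_{\Lambda'}\le G_{\Lambda_{\alpha^*}}$ by (\ref{eq:strict}). So $e(\Lambda')=0$ by Lemma~\ref{lem:compare}.

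Hence there is a sequence $\zeta_n\to0$ such that w.h.p.\ some assignment meets all the requirements and has $H\le\zeta_nn$. Take $y_n=\min(\ln n,\zeta_n^{-1/2})$. This assignment lies in a cluster $C$ with $H(C)\le\zeta_nn$. By Lemma~\ref{lem:rigid} it contradicts $x_C$ on at most $\zeta_nn$ variables, so $x_C$ violates at most $\zeta_nn$ requirements.

Given $F$ and $C$, each successive requirement is violated by $x_C$ with conditional probability at least $1/3$. So a given cluster violates this few with probability at most $e^{-bn}$, for some $b>0$. By the union bound, w.h.p.\ there are at least $e^{bn}/2$ clusters with $H(C)\le\zeta_nn$. Since $y_n\zeta_n\to0$, we get $\ln Z\ge bn-o(n)$ w.h.p.
\qed\end{proof}

For $\alpha\in I$ put $\Sigma(\alpha)=\Sigma(\alpha,P_{\Lambda_\alpha})$. This is the complexity (\ref{eq:Sigma}) evaluated at the fixed point of Lemma~\ref{lem:fixed}.

\begin{theorem}\label{thm:value}
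For all sufficiently large $k$, the satisfiability threshold $\alpha^*$ of regular random $k$-SAT is the smallest zero of $\Sigma(\alpha)$ in $[\alpha_0-5,\alpha_0]$. It satisfies (\ref{eq:asym}).
\end{theorem}
\begin{proof}
The result of Coja-Oghlan and Wormald quoted in Section 1 gives $\alpha^*\ge\alpha_0-4-2/k$. By (\ref{eq:expand}) we have $\Sigma(\alpha_0)<0$, so $\alpha^*<\alpha_0$ by Lemma~\ref{lem:upper}. Thus $\alpha^*$ is an interior point of $I$.

Lemma~\ref{lem:upper} also gives $\Sigma(\alpha^*,P_\Lambda)\ge0$ for every $\Lambda$ on $\cD$. By the strict monotonicity in Lemma~\ref{lem:fixed}, it follows that $\Sigma(\alpha)>0$ for $\alpha\in I$ with $\alpha<\alpha^*$, and that $\Sigma(\alpha^*)\ge0$.

Suppose that $\Sigma(\alpha^*)>0$. By continuity we can choose $\alpha_1<\alpha^*<\alpha_2$ in $I$ such that $\Sigma(\alpha_2,P_\Lambda)>0$ for every mixture $\Lambda$ of $\Lambda_{\alpha_1}$ and $\Lambda_{\alpha_2}$. Take $\epsilon$ and $y_n$ from Lemma~\ref{lem:start}. Fix $K>0$, and consider the path
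\[
\bt(s)=\Lambda_{\alpha_1}+s\Lambda_{\alpha_2},\qquad 0\le s\le K .
\]
By Lemma~\ref{lem:deriv} and compactness, for large $n$ the function $\Phi_n(\bt(s))$ has positive derivative at every $s$ where its value is at least $\epsilon n$. It starts at a value of at least $2\epsilon n$. So it increases along the whole path, and $\Phi_n(\bt(K))\ge2\epsilon n$.

By (\ref{eq:conc}), $Z\ge1$ w.h.p.\ at the end of the path. Some assignment then has energy $O(n/y_n)$, and so violates $o(n)$ clauses of $F^+$. Therefore
\[
e\Big(\frac{\Lambda_{\alpha_1}+K\Lambda_{\alpha_2}}{1+K}\Big)=0 .
\]
Letting $K\to\infty$ gives $e(\Lambda_{\alpha_2})=0$, which contradicts $\alpha_2>\alpha^*$. Hence $\Sigma(\alpha^*)=0$. Solving (\ref{eq:expand}) for $\alpha$ gives (\ref{eq:asym}).
\qed\end{proof}

We close by comparing these results with the earlier bounds. By Theorem~\ref{thm:exist}, if the probability of satisfiability at density $\alpha$ is not exponentially small, then formulas of every smaller density are satisfiable w.h.p. So for every $k\ge3$, each density at which the second moment argument of \cite{RARS} succeeds is a lower bound on $\alpha^*$, with no sharpness assumption. The same is true for $\alpha^*_{\rm NAE}$.

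For large $k$, the first moment bound is $\alpha_0-\frac12\ln2+o_k(1)$. The numerical work in \cite{RARS} suggests that the second moment bound is smaller by $1+o_k(1)$. By (\ref{eq:asym}), the threshold lies $\frac12+o_k(1)$ below the first moment bound. Strictly regular formulas are satisfiable w.h.p.\ for every degree below $k\alpha^*/2$, and unsatisfiable w.h.p.\ for every degree above it.

Our estimates do not give a practical lower bound on $k$ in Theorem~\ref{thm:value}, and we have not determined $\alpha^*$ for small $k$ or the value of $\alpha^*_{\rm NAE}$. The behavior at $\alpha=\alpha^*$ also remains open.

\end{document}
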